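\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Capa}{Cap}
\DeclareMathOperator{\Kin}{Kin}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Nearsightedness of the discrete Gross-Pitaevskii ground state and a localized Newton-Bisection iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the finite difference Gross-Pitaevskii eigenvalue problem with repulsive interaction, no rotation and an arbitrary nonnegative potential. We prove that, at a fixed eigenvalue, the ground state density is determined locally. No spectral gap and no lower bound on the density are needed. For a fixed mesh size, the worst-case influence of the data beyond distance $R$ is of exact order $R^{(d-4)/2}$ in dimensions $d\le3$ and $(\log R)^{-3/2}$ for $d=4$, and it does not decay for $d\ge5$. We use this to localize the Newton-Bisection iteration of Huang and Yang. Suppose that the matrix entries are bounded relative to the mean interaction energy. Then the new iteration computes the ground state on $n$ grid points to accuracy $\eps$ in $O(n\log^c(1/\eps))$ expected operations. For $d\le3$, a sampled version computes the eigenvalue with probability $3/4$ in $O(\eps^{-2})$ expected operations, independently of $n$, and this order is optimal.

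\medskip
\noindent\textbf{Keywords} Gross-Pitaevskii equations $\cdot$ Nonlinear eigenvalue $\cdot$ Nearsightedness $\cdot$ Newton method $\cdot$ Bisection method $\cdot$ Computational complexity

\noindent\textbf{Mathematics Subject Classification} 65H17 $\cdot$ 65N25 $\cdot$ 65Y20
\end{abstract}

\section{Introduction}
The ground state of a non-rotating Bose-Einstein condensate in a domain of $\mathbb{R}^d$ is the positive solution of the stationary Gross-Pitaevskii equation (GPE) \cite{BC}
\[
-\Delta u+Vu+gu^3=\lambda u,\qquad \int u^2\,dx=1 .
\]
We assume throughout that $g>0$ and $V\ge0$. Finite differences with mesh size $h$ on $n$ grid points turn the GPE into the nonlinear eigenvalue problem (NEPv)
\begin{equation}\label{eq:nepv}
\beta\diag(u^2)u+Bu=\lambda u,\quad u^Tu=1,\qquad B=-\Delta_h+\diag(V),
\end{equation}
where $\beta=gh^{-d}$. Its positive eigenpair is denoted by $(u_*,\lambda_*)$. The vector $u_*$ minimizes $E(u)=u^TBu+\frac\beta2\sum_iu_i^4$ on the unit sphere. We ask how much work is needed to find this eigenpair when the condensate is large and the potential has no special structure.

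Huang and Yang \cite{HY} approached this question with the Newton-Bisection iteration (NBI). It fixes $\lambda$, solves \eqref{eq:nepv} without the constraint by the monotone Newton iteration of Choi et al.\ \cite{Choi}, and adjusts $\lambda$ by bisection. Their complexity bound contains negative powers of the smallest entry of the solution, which can be exponentially small. Since then, global convergence and local rates have been proved for several discrete gradient and splitting methods \cite{CLLZ,HLP,LZZ,ZZ}. The rates are expressed through a spectral gap or the condition number of a Hessian. Multigrid methods \cite{XXY} are analyzed as $h\to0$ for a fixed problem, and a domain decomposition method is proposed in \cite{HST}. All these methods treat the whole grid.

We show that fixing $\lambda$, as NBI does, makes the problem local. Put $\kappa=\beta/n$. This is the mean value of the interaction potential $\beta u_*^2$, and $\xi=\kappa^{-1/2}$ is the healing length at the mean density. Our results are as follows.
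\begin{enumerate}[(1)]
\item For fixed $h$ and $\lambda>0$, the largest change of the density at a point that can be caused by changing the problem outside a set $S$ is comparable to the square root of the $4$-capacity of the point in $S$ (Theorems \ref{thm:near} and \ref{thm:sharp}). For a cube of radius $R$ in dimension $1$, $2$, $3$, this is $R^{-3/2}$, $R^{-1}$, $R^{-1/2}$, respectively.
\item Solve independent problems on overlapping cubes of physical size $r\gg\xi$, coupled only through $\lambda$, and glue the solutions. If $h^2\lambda_*\le1/2$, the relative errors are $O((\xi/r)^2)$ for the eigenvalue and the density, and $O((\xi/r)^4)$ for the energy. The constants depend only on $d$ (Theorem \ref{thm:glue}).
\item If $(h^{-2}+\max V)/\kappa$ is bounded, the eigenpair can be computed to accuracy $\eps$ at expected cost $O(n\log^c(1/\eps))$. If also $d\le3$, the randomized complexity of computing $\lambda_*$, uniformly in $n$, is $\Theta(\eps^{-2})$ (Theorems \ref{thm:cost} and \ref{thm:lower}). On dyadic cubes with $d\le3$ and $(\lambda_*+\max V)/\kappa$ bounded, a larger polynomial bound holds uniformly in both $n$ and $h$ (Theorem \ref{thm:mesh}).
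\end{enumerate}
We know of no earlier bound for \eqref{eq:nepv} that is sublinear in $n$. No such bound is possible for the linear problem $\beta=0$ (Remark \ref{rem:linear}).

Locality at fixed chemical potential is called nearsightedness in electronic structure theory \cite{PK}. The scheme in (2) follows the divide-and-conquer idea of W.~Yang \cite{Yang}. The closest quantitative result is the exponential locality of the Thomas-Fermi-von Weizs\"acker model, due to Nazar and Ortner \cite{NO}. It rests on a uniform positive lower bound for the density, which fails for trapped or fragmented condensates. The qualitative counterpart of (1) is the uniqueness of positive steady states of KPP equations in unbounded domains \cite{BG}. Critical dimensions for that problem were found by Rossi and Tough \cite{RT} and by Ji \cite{Ji}, whose uniqueness proof also uses a cutoff argument. Our basic inequality is a localized discrete form of the comparison argument of Brezis and Oswald \cite{BO}.

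Section \ref{sec:pre} fixes the notation. Section \ref{sec:near} proves the locality estimates and their sharpness. Section \ref{sec:lnbi} presents the localized iteration with its error and complexity analysis. Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
Products, powers and inequalities of vectors are entrywise. We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_1$ for the 1-norm, $\one$ for the vector of ones, and $x_+=\max\{x,0\}$. For $i\in\Z^d$, $|i|$ is the maximum norm, and $Q_R=\{i:|i|\le R\}$. Nearest neighbors are written $i\sim j$, and $\sum_{\{i,j\}}$ counts each edge of $\Z^d$ once. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $d$, and the exponent $c$ of a logarithm is an absolute constant.

The grid is a finite set $\Omega\subset\Z^d$ with $n$ points. It is connected whenever we refer to $(u_*,\lambda_*)$. Vectors are extended by zero to $\Z^d$, and
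\[
(\Delta_hy)_i=h^{-2}\sum_{j\sim i}(y_j-y_i).
\]
For $D\subset\Omega$, let $B_D$ be the principal submatrix of $B$ on $D$. With $w=\sqrt\beta\,u$, the unconstrained NEPv on $D$ is
\begin{equation}\label{eq:unc}
w^3+B_Dw=\lambda w .
\end{equation}

\begin{lemma}[\cite{Choi}; see {\cite[Lemma 1]{HY}}]\label{lem:choi}
If $D$ is connected and $\lambda>\lambda_{\min}(B_D)$, then \eqref{eq:unc} has a unique positive solution.
\end{lemma}

Multiplying \eqref{eq:unc} by $w^T$ shows that there is no nonzero solution for $\lambda\le\lambda_{\min}(B_D)$.

\begin{definition}
On each connected component of $D$, let $w^D(\lambda)$ be the positive solution of \eqref{eq:unc} if it exists, and zero otherwise. Its density is $\rho^D(\lambda)=w^D(\lambda)^2$. We drop the superscript when $D=\Omega$, and put $m(\lambda)=\|\rho(\lambda)\|_1/n$.
\end{definition}

Only $V-\lambda$ enters this definition, so it extends to real potentials by a shift. We have $w(\lambda_*)=\sqrt\beta\,u_*$ and $m(\lambda_*)=\kappa$. For $V\ge0$ and $\lambda\ge0$, evaluating \eqref{eq:unc} at a maximum point gives
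\begin{equation}\label{eq:max}
0\le\rho^D(\lambda)\le\lambda .
\end{equation}
The matrix $\mathcal H=B+\diag(\rho(\lambda))-\lambda I$ annihilates $w(\lambda)$, and it is positive semidefinite by the Perron-Frobenius theorem. Hence the functional $F_\lambda(y)=y^T(B-\lambda I)y+\frac12\sum_iy_i^4$ satisfies
\begin{equation}\label{eq:F}
F_\lambda(y)-F_\lambda(w(\lambda))=y^T\mathcal Hy+\tfrac12\|y^2-\rho(\lambda)\|^2\ge0 .
\end{equation}

The eigenvalue obeys
\[
\kappa\le\lambda_*\le\kappa+\one^TB\one/n\le\kappa+2dh^{-2}+\max V .
\]
The lower bound follows from \eqref{eq:max}. For the upper bound, divide row $i$ of \eqref{eq:unc} by $w_i$, sum over $i$, and use $w_i/w_j+w_j/w_i\ge2$. We fix a known number $\Lambda\ge2\lambda_*$, for instance twice this upper bound, and define
\[
M=\frac\Lambda\kappa,\qquad \nu=\frac{\max\{h^{-2},\Lambda\}}\kappa,\qquad K=\nu+\frac{\max V}\kappa .
\]
If $h^2\Lambda\le1$, then $\nu^{d/2}=(\xi/h)^d$ is the number of grid points in a cube of side $\xi$. The three parameters stay bounded as $n\to\infty$ in two standard regimes. One is the thermodynamic limit, with $h$ and $\kappa$ fixed and $V$ bounded. The other is the limit $g\to\infty$ on a fixed domain, with $V=O(g)$ and $h$ proportional to $\xi$.

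\section{Nearsightedness of the unconstrained NEPv}\label{sec:near}
We start with a localized comparison principle. Its right-hand side involves only the difference of the two densities, so no lower bound on either density is needed.

\begin{lemma}\label{lem:main}
Let $S\subset\Z^d$ be finite, let $W,\tilde W$ be real functions on $S$, and let $y,z,\chi\ge0$ be functions on $\Z^d$ with $\chi=0$ outside $S$. Suppose that on $S$
\[
-\Delta_hy+Wy+y^3\le0,\qquad -\Delta_hz+\tilde Wz+z^3\ge0,\qquad z>0 .
\]
Then $f=(y^2-z^2)_+$ satisfies
\begin{equation}\label{eq:main}
\sum_{i\in S}\chi_i^2f_i\,(f_i+W_i-\tilde W_i)\le h^{-2}\sum_{\{i,j\}}(\chi_i-\chi_j)^2\sqrt{f_if_j}.
\end{equation}
The same holds for $z=w^D(\lambda)$, $\tilde W=V-\lambda$ and $S\subset D$, even if $z$ has zeros in $S$.
\end{lemma}

\begin{proof}
If $\chi_if_i>0$, then $y_i>z_i>0$. Dividing the two inequalities by $y_i$ and $z_i$ and subtracting gives
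\[
f_i+W_i-\tilde W_i\le h^{-2}\sum_{j\sim i}\Big(\frac{y_j}{y_i}-\frac{z_j}{z_i}\Big).
\]
Multiply by $\chi_i^2f_i$, sum over these $i$, and collect the right-hand side by edges. If $f_j=0$, then $y_j\le z_j$, so the edge $\{i,j\}$ contributes a nonpositive amount.

Now let $f_i,f_j>0$. Put $s=z/y$ at both ends, and assume first that $0<s_j\le s_i<1$. With $t=1/s-s$, the edge contributes $h^{-2}$ times
\begin{equation}\label{eq:edge}
y_iy_j(s_i-s_j)(t_i\chi_i^2-t_j\chi_j^2).
\end{equation}
This vanishes if $s_i=s_j$. Otherwise $t_j-t_i=(s_i-s_j)(1+s_is_j)/(s_is_j)>0$, and
\[
t_i\chi_i^2-t_j\chi_j^2=\frac{t_it_j(\chi_i-\chi_j)^2-(t_i\chi_i-t_j\chi_j)^2}{t_j-t_i}\le\frac{t_it_j}{t_j-t_i}(\chi_i-\chi_j)^2 .
\]
Thus \eqref{eq:edge} is at most $(\chi_i-\chi_j)^2$ times
\[
y_iy_j\frac{(1-s_i^2)(1-s_j^2)}{1+s_is_j}\le y_iy_j\sqrt{(1-s_i^2)(1-s_j^2)}=\sqrt{f_if_j}.
\]
If $s_j=0$, then $j\notin S$ and $\chi_j=0$, and the same bound follows by letting $s_j\downarrow0$. This proves \eqref{eq:main}.

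For the last statement, on each component of $D$ where $w^D(\lambda)=0$, replace it by $\delta$ times a positive eigenvector of the corresponding block of $B_D$. The hypotheses then hold, and we let $\delta\downarrow0$.
\end{proof}

If $y$ vanishes outside $S$, we may take $\chi=1$ on $S$. Then \eqref{eq:main} becomes
\begin{equation}\label{eq:global}
\|f\|^2\le\sum_{i\in S}f_i(\tilde W_i-W_i).
\end{equation}
In particular, $y\le z$ if $W=\tilde W$.

\begin{corollary}\label{cor:basic}
\begin{enumerate}[(1)]
\item If $D\subset\Omega$, then $w^D(\lambda)\le w(\lambda)$.
\item The densities of two real potentials $V,\tilde V$ on $\Omega$ satisfy $\|\rho(\lambda)-\tilde\rho(\tilde\lambda)\|\le\|(V-\lambda)-(\tilde V-\tilde\lambda)\|$.
\item For $V\ge0$, the vector $\rho(\lambda)/\lambda$ is nondecreasing in $\lambda>0$. Consequently $|\lambda/\lambda_*-1|\le|m(\lambda)/\kappa-1|$.
\end{enumerate}
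\end{corollary}

\begin{proof}
For (1), apply \eqref{eq:global} on $S=\Omega$ with $y=w^D(\lambda)$ and $z=w(\lambda)$. For (2), apply it in both orders, add, and use the Cauchy-Schwarz inequality. For (3), let $\lambda'>\lambda$ and $y=\sqrt{\lambda'/\lambda}\,w(\lambda)$. By \eqref{eq:max},
\[
(B-\lambda'I)y+y^3=(\lambda'/\lambda-1)(\rho(\lambda)-\lambda)y\le0,
\]
so $y\le w(\lambda')$. It follows that $\lambda/\lambda_*$ lies between $1$ and $m(\lambda)/\kappa$.
\end{proof}

We say that two problems $(\Omega,V)$ and $(\tilde\Omega,\tilde V)$, with the same $h$ and with $V,\tilde V\ge0$, \emph{agree on} $S$ if $\Omega\cap S=\tilde\Omega\cap S$ and $V=\tilde V$ on this set.

\begin{theorem}\label{thm:near}
Let two problems agree on a finite set $S$, and let $\rho,\tilde\rho$ be their densities at the same $\lambda>0$. For every $\zeta\ge0$ that vanishes outside $S$,
\[
\|\zeta^2(\rho-\tilde\rho)\|\le(4\sqrt d+1)\max\{h^{-2},\lambda\}\Big(\sum_{\{i,j\}\subset\Omega\cup\tilde\Omega}(\zeta_i-\zeta_j)^4\Big)^{1/2}.
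\]
\end{theorem}

\begin{proof}
Let $P$ be the last sum, $f=|\rho-\tilde\rho|$ and $x=\zeta^2f$. Apply Lemma \ref{lem:main} on $\Omega\cap S$, with $\chi=\zeta^2$ there, to the two solutions in both orders. Since $f=0$ outside $\Omega\cup\tilde\Omega$, adding the results gives
\[
\|x\|^2\le h^{-2}\sum_{\{i,j\}\subset\Omega\cup\tilde\Omega}(\zeta_i^2-\zeta_j^2)^2\sqrt{f_if_j}.
\]
We have $(\zeta_i^2-\zeta_j^2)^2=4\zeta_i\zeta_j(\zeta_i-\zeta_j)^2+(\zeta_i-\zeta_j)^4$. Also $f\le\lambda$ and $\sum_{\{i,j\}}x_ix_j\le d\|x\|^2$. The Cauchy-Schwarz inequality therefore yields
\[
\|x\|^2\le4\sqrt d\,h^{-2}\sqrt P\,\|x\|+h^{-2}\lambda P .
\]
Hence $\|x\|\le(4\sqrt d\,h^{-2}+h^{-1}\sqrt\lambda)\sqrt P$.
\end{proof}

\begin{remark}
Suppose that the problems agree on $Q_{2R}$ and $h^2\lambda\le1$. A piecewise linear $\zeta$ gives
\[
h^d\sum_{i\in Q_R}(\rho_i-\tilde\rho_i)^2\le C(Rh)^{d-4}.
\]
This bound depends only on the physical distance $Rh$ and on $d$.
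\end{remark}

We next show that Theorem \ref{thm:near} is sharp for every $S$, even at a single point.

\begin{definition}
For a finite set $S\ni0$, let $\mathcal I(S)$ be the supremum of $|\rho_0(\lambda)-\tilde\rho_0(\lambda)|$ over all pairs of problems that agree on $S$. The $4$-capacity of the origin in $S$ is
\[
\Capa(S)=\min\Big\{\sum_{\{i,j\}}(\zeta_i-\zeta_j)^4:\ \zeta_0=1,\ \zeta=0\text{ outside }S\Big\}.
\]
\end{definition}

\begin{theorem}\label{thm:sharp}
Fix $d$, $h$ and $\lambda>0$, and let $\asymp$ denote two-sided bounds with constants depending only on them. Then $\mathcal I(S)\asymp\Capa(S)^{1/2}$. The lower bound is attained with $\Omega=\tilde\Omega$ a cube and $0\le V,\tilde V\le2\lambda$. In particular, for $R\ge2$,
\[
\mathcal I(Q_R)\asymp\begin{cases}R^{(d-4)/2},&d\le3,\\ (\log R)^{-3/2},&d=4,\\ 1,&d\ge5.\end{cases}
\]
\end{theorem}

\begin{proof}
Let $P=\Capa(S)\in(0,2d]$, and let $\zeta$ be a minimizer with $0\le\zeta\le1$. The upper bound is Theorem \ref{thm:near}. For the lower bound, multiply $B,\lambda,\rho$ by $h^2$, so that $h=1$. Fix $q\in(1,2]$ with $2d(1-q^{-3})\le\lambda/2$ and $2d(q^2-1)\le\lambda$. In this proof $C$ may depend on $q$.

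\emph{Step 1: the first profile.} Put $\gamma_0=P^{1/4}$ and $\gamma_i=\max_{j\sim i}|\zeta_i-\zeta_j|$ for $i\ne0$, so that $\sum_i\gamma_i^4\le3P$. For a small $a>0$, define
\[
\phi_i=a\max_j q^{-\|i-j\|_1}\gamma_j .
\]
Then $0<\phi\le\phi_0=aP^{1/4}$ and $\sum_i\phi_i^4\le Ca^4P$. For $i\sim j$ we have $\phi_j\le q\phi_i$ and $\phi_i\phi_j\ge a^2(\zeta_i-\zeta_j)^2$.

Let $(\mathcal Lx)_i=\sum_{j\sim i}\phi_i\phi_j(x_i-x_j)$, and let $G$ be the inverse of $\mathcal L$ on $S$ with zero exterior values. Taking minima over $x$ with $x_0=1$ and $x=0$ outside $S$, we get
\[
\frac1{G_{00}}=\min_x\sum_{\{i,j\}}\phi_i\phi_j(x_i-x_j)^2\ge a^2\min_x\sum_{\{i,j\}}(\zeta_i-\zeta_j)^2(x_i-x_j)^2=a^2P .
\]
The last minimum is attained at $x=\zeta$, because $\sum_{j\sim i}(\zeta_i-\zeta_j)^3=0$ for $i\in S\setminus\{0\}$. By the maximum principle, $0\le G_{0j}\le G_{00}$.

\emph{Step 2: the second profile.} Let $\sigma$ minimize
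\[
\sum_{\{i,j\}}\phi_i\phi_j(\sigma_i-\sigma_j)^2+\frac12\sum_{i\in S}\phi_i^4(\sigma_i^2-1)^2
\]
subject to $\sigma=q$ outside $S$. By truncation we may take $1\le\sigma\le q$. On $S$ we have $\mathcal L\sigma+\phi^4\sigma(\sigma^2-1)=0$. Hence
\[
q-\sigma_0\le6G_{00}\sum_i\phi_i^4\le Ca^2\le\frac{q-1}2
\]
if $a$ is small, independently of $S$. Put $\tilde\phi=\sigma\phi$. Then $\tilde\phi_0^2-\phi_0^2\ge(q-1)a^2P^{1/2}$, and the equation for $\sigma$ is equivalent to
\begin{equation}\label{eq:same}
\Delta_1\tilde\phi/\tilde\phi-\tilde\phi^2=\Delta_1\phi/\phi-\phi^2\quad\text{on }S .
\end{equation}

\emph{Step 3: the potentials.} Let $\Omega=Q_N$, and put $b_i=\prod_{k=1}^d\min\{1,2\cos(\pi i_k/(2N+2))\}$ on $\Omega$ and $b=0$ elsewhere. For large $N$, we have $b=1$ on $S$ and its neighbors, and $2d/q\le\sum_{j\sim i}b_j/b_i\le2d$ on $\Omega$. For $y=b\phi$ and for $y=b\tilde\phi$, define the potential $\lambda+\Delta_1y/y-y^2$ on $\Omega$. In both cases
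\[
2dq^{-3}\le\sum_{j\sim i}y_j/y_i\le2dq^2,
\]
and $y^2\le\lambda/2$ if $a$ is small. So both potentials take values in $[0,2\lambda]$. They agree on $S$ by \eqref{eq:same}, and their positive solutions are $b\phi$ and $b\tilde\phi$. This proves the lower bound.

\emph{Step 4: cubes.} It remains to check the classical estimate $\Capa(Q_R)\asymp s_R^{-3}$, where $s_R=\sum_{k=1}^Rk^{(1-d)/3}$. For the upper bound, let $\zeta$ drop by $k^{(1-d)/3}/s_{R+1}$ between $|i|=k-1$ and $|i|=k$, for $1\le k\le R+1$.

For the lower bound, follow the path of a $d$-color P\'olya urn for $dR+1$ steps, as in \cite{LP}. After $k$ steps it is uniform on $\{i\ge0:\|i\|_1=k\}$, so it ends outside $Q_R$. Let $\pi_{ij}$ be the probability that it uses the edge $\{i,j\}$. Over the edges available at step $k$, these probabilities sum to $1$ and are at most $Ck^{1-d}$. H\"older's inequality gives
\[
1\le\sum_{\{i,j\}}\pi_{ij}|\zeta_i-\zeta_j|\le\Big(\sum_{\{i,j\}}\pi_{ij}^{4/3}\Big)^{3/4}P^{1/4}\le Cs_R^{3/4}P^{1/4}.\qedhere
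\]
\end{proof}

If a small shift of $\lambda$ is allowed, the remaining error is exponentially small in every dimension. This gives enclosures of the density that can be computed from local data.

\begin{theorem}\label{thm:exp}
Let $0\in\Omega$, $D=\Omega\cap Q_R$, $\lambda>0$, $a>0$ and $\delta=4dh^{-2}\sinh^2(a/2)$. Then
\[
\rho_0^D(\lambda)\le\rho_0(\lambda)\le\rho_0^D(\lambda+\delta)+h^{-1}\sqrt{2d\lambda}\,(2R+1)^{(d-1)/2}e^{-aR}.
\]
\end{theorem}

\begin{proof}
The first inequality is Corollary \ref{cor:basic}(1). For the second, apply Lemma \ref{lem:main} on $S=D$ with $y=w(\lambda)$, $z=w^D(\lambda+\delta)$ and $\chi_i=e^{-a|i|}$ on $D$. The left-hand side of \eqref{eq:main} is at least $f_0^2+\delta\sum_i\chi_i^2f_i$. On edges inside $D$ we have $(\chi_i-\chi_j)^2\le4\sinh^2(a/2)\chi_i\chi_j$, so these edges contribute at most $\delta\sum_i\chi_i^2f_i$ to the right-hand side. The only other contributions come from the at most $2d(2R+1)^{d-1}$ edges joining $D$ to $\Omega\setminus D$. Each is at most $h^{-2}\lambda e^{-2aR}$.
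\end{proof}

\section{The Localized Newton-Bisection Iteration}\label{sec:lnbi}
Fix an integer $R\ge1$. For $p\in R\Z^d$, define a hat function, a patch and a local solution by
\[
\psi^p_i=\prod_{k=1}^d\Big(1-\frac{|i_k-p_k|}R\Big)_+,\qquad D^p=\{i\in\Omega:|i-p|<2R\},\qquad w^p=w^{D^p}(\lambda).
\]
The hat functions sum to one, and each grid point lies in at most $4^d$ patches. We replace $w(\lambda)$ by
\begin{equation}\label{eq:glue}
\hat w(\lambda)=\sum_p\psi^pw^p .
\end{equation}
The localized Newton-Bisection iteration (LNBI) is Algorithm \ref{alg:lnbi}. It keeps three quarters of the interval on the logarithmic scale, so that it tolerates errors in $m(\lambda)$. The two implementations of step 4 are specified in the proof of Theorem \ref{thm:cost}.

\begin{algorithm}[htbp]
\caption{Localized Newton-Bisection iteration (LNBI)}\label{alg:lnbi}
\begin{algorithmic}[1]
\State Given $tol>0$, set $a=\kappa$ and $b=\Lambda$.
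\While{$L:=\log(b/a)>tol$}
\State Set $\lambda=\sqrt{ab}$ and $\eta=\min\{L,1\}/8$.
\State Using Newton iteration on all patches, or on a random sample of patches, compute $\hat m$ with $|\hat m-m(\lambda)|\le\eta\kappa$.
\State If $\hat m\ge\kappa$, set $b=\lambda e^{L/4}$. Otherwise set $a=\lambda e^{-L/4}$.
\EndWhile
\State Return $\lambda=\sqrt{ab}$.
\end{algorithmic}
\end{algorithm}

\subsection{Error analysis of the localization}
Put $\theta=\nu/R^2$. If $h^2\Lambda\le1$, then $\theta=(\xi/r)^2$ with $r=Rh$.

\begin{theorem}\label{thm:glue}
There is a constant $C_1$, depending only on $d$, such that
\begin{equation}\label{eq:rms}
0\le\hat w(\lambda)\le w(\lambda),\qquad\|\rho(\lambda)-\hat w(\lambda)^2\|\le C_1\theta\kappa\sqrt n\qquad(0<\lambda\le\Lambda).
\end{equation}
If $C_1\theta\le1$, there is $\hat\lambda\in[\lambda_*,2\lambda_*]$ for which $\hat u=\hat w(\hat\lambda)/\sqrt\beta$ is a unit vector, and
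\[
\frac{\hat\lambda-\lambda_*}{\lambda_*}\le C_1\theta,\qquad\|\hat u^2-u_*^2\|_1\le2C_1\theta,\qquad0\le\frac{E(\hat u)-E(u_*)}{E(u_*)}\le C\theta^2 .
\]
\end{theorem}

\begin{proof}
By Corollary \ref{cor:basic}(1), $f^p=\rho-(w^p)^2\ge0$. Apply Theorem \ref{thm:near} to $\Omega$ and $D^p$ with $\zeta_i=\min\{1,(2-|i-p|/R)_+\}$. At most $2d|D^p|$ edges contribute, each at most $R^{-4}$. Summing the squared estimates over $p$ gives
\begin{equation}\label{eq:sum}
\sum_p\sum_{|i-p|\le R}(f^p_i)^2\le C_1^2\theta^2\kappa^2n,\qquad C_1=(4\sqrt d+1)\sqrt{2d\,4^d}.
\end{equation}
Since $\hat w_i$ is a convex combination of the $w_i^p$ with $|i-p|<R$, the difference $\rho_i-\hat w_i^2$ lies between $0$ and the largest of the corresponding $f_i^p$. This proves \eqref{eq:rms}.

Thus $m(\lambda)-C_1\theta\kappa\le\|\hat w(\lambda)\|^2/n\le m(\lambda)$. By Corollary \ref{cor:basic}, $\hat w$ is continuous and $m(2\lambda_*)\ge2\kappa$. So $\hat\lambda$ exists, and $\kappa\le m(\hat\lambda)\le(1+C_1\theta)\kappa$. Corollary \ref{cor:basic}(3) gives the eigenvalue bound. Both $\hat w(\hat\lambda)^2$ and $\rho(\lambda_*)$ lie below $\rho(\hat\lambda)$ and have sum $\beta$. Their distance in the 1-norm is therefore at most $2n(m(\hat\lambda)-\kappa)\le2C_1\theta\beta$.

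For the energy, take $\lambda=\hat\lambda$. Every unit vector satisfies $F_\lambda(\sqrt\beta\,u)=\beta(E(u)-\lambda)$. Using \eqref{eq:F} and $\mathcal Hw=0$, we get
\begin{equation}\label{eq:energy}
\beta\big(E(\hat u)-E(u_*)\big)\le F_\lambda(\hat w)-F_\lambda(w)=(w-\hat w)^T\mathcal H(w-\hat w)+\tfrac12\|\rho-\hat w^2\|^2 .
\end{equation}
Write $w-\hat w=\sum_px^p$, where $x^p=\psi^pv^p$ and $v^p=w-w^p\ge0$. On $D^p$ we have $\mathcal Hv^p=-f^pw^p\le0$. Also $(v^p)^2\le f^p$. Therefore
\[
(x^p)^T\mathcal Hx^p=\sum_i(\psi_i^p)^2v_i^p(\mathcal Hv^p)_i+h^{-2}\sum_{\{i,j\}}(\psi^p_i-\psi^p_j)^2v_i^pv_j^p\le d\,\theta\kappa\sum_{|i-p|\le R}f_i^p .
\]
The matrix $\mathcal H$ is positive semidefinite, and $(x^p)^T\mathcal Hx^{p'}=0$ for $|p-p'|\ge2R$. So the first term on the right of \eqref{eq:energy} is at most $3^d\sum_p(x^p)^T\mathcal Hx^p$. There are at most $3^dn$ pairs $(p,i)$ with $i\in\Omega$ and $|i-p|\le R$. By \eqref{eq:sum} and the Cauchy-Schwarz inequality, this term is at most $C\theta^2\kappa^2n$. The second term has the same bound by \eqref{eq:rms}. Since $\beta=\kappa n$ and $E(u_*)\ge\kappa/2$, the proof is complete.
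\end{proof}

\subsection{Complexity analysis of LNBI}
We count operations on real numbers. Reading $V_i$, testing whether $i\in\Omega$, and drawing a random number or a uniform point of $\Omega$ each cost one unit. The numbers $h,\kappa,\Lambda,K$ are given.

For the linear systems we use the theorem of Spielman and Teng \cite{ST}. Let $A$ be symmetric, positive definite and diagonally dominant, with $s$ nonzero entries. Then a system with matrix $A$ can be solved with relative error $\delta$ in the $A$-norm at expected cost $O(s\log^c(2s)\log(2/\delta))$.

The next lemma bounds the cost of the inexact Newton iteration on one patch. Measuring the Newton error against a positive vector follows \cite{EKL}, and scaling an $M$-matrix to diagonally dominant form follows \cite{DS}.

\begin{lemma}\label{lem:newton}
Let $D\subset\Omega$ be nonempty, $\|B_D\|\le1$, and $\lambda,\gamma\in(0,1]$. A positive vector $y$ with $\|y-w^D(\lambda)\|_\infty\le\gamma$ can be computed at expected cost $O(|D|\log^c(2|D|/\gamma))$.
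\end{lemma}

\begin{proof}
Write $B$ for $B_D$ and $w$ for $w^D(\lambda)$. Put $\tau=\gamma^4/(32|D|)$. Minimizing $F_\lambda(z)-2\tau\one^Tz$ over $\mathbb R^D$ gives a vector $z\ge0$ with
\[
z^3+(B-\lambda I)z=\tau\one .
\]
Evaluation at a maximum point gives $z\le2$. Then each row gives $\tau\le5z_i$. By \eqref{eq:global}, $w\le z$. Moreover, $z$ solves \eqref{eq:unc} with the potential $V-\tau/z$. So \eqref{eq:global} also gives
\[
\|z^2-w^2\|^2\le\tau\sum_i\frac{z_i^2-w_i^2}{z_i}\le2\tau|D| .
\]
Hence $0\le z-w\le(2\tau|D|)^{1/4}=\gamma/2$.

Let $J(y)=3\diag(y^2)+B-\lambda I$. Starting from $y=2\cdot\one$, perform inexact Newton steps
\begin{equation}\label{eq:newton}
J(y)y_+=2y^3+\tau\one+e,\qquad0\le e\le\gamma\tau/4 ,
\end{equation}
where $y_+$ denotes the next iterate. Suppose that $z\le y\le(1+q)z$. This holds initially with $q=10/\tau$. Then $J(y)z=\tau\one+(3y^2-z^2)z>0$, so $J(y)$ is a nonsingular $M$-matrix and $J(y)^{-1}\ge0$. Furthermore,
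\[
0\le J(y)(y_+-z)=(y-z)^2(2y+z)+e\le\tfrac23q\,(3y^2-z^2)z+\tfrac\gamma4\tau\one .
\]
Therefore $z\le y_+\le(1+\max\{2q/3,\gamma/4\})z$. After $O(\log(2|D|/\gamma))$ steps, $0\le y-z\le\gamma/2$.

It remains to implement \eqref{eq:newton}. We have
\[
y_+^3+(B-\lambda I)y_+=\tau\one+e+(y_+-y)^2(y_++2y)>0,
\]
and the initial vector has the same positivity property. Thus $J(y)y>0$ at every iterate, which means that $\diag(y)J(y)\diag(y)$ is diagonally dominant. We solve the system with $e=\gamma\tau\one/8$ up to a residual of norm at most $\gamma\tau/8$. The iterates and the exact solutions are bounded entrywise by $22/\tau$. So a relative error $\delta$ in the energy norm with $\log(1/\delta)=O(\log(2|D|/\gamma))$ suffices. The diagonal scaling preserves this error, and the theorem of Spielman and Teng gives the claim.
\end{proof}

\begin{theorem}\label{thm:cost}
Let $\Omega$ be connected, $V\ge0$, $\beta>0$ and $0<\eps<1$.
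\begin{enumerate}[(1)]
\item Using all patches, LNBI yields a number $\lambda$ and a positive unit vector $u$ with $|\lambda-\lambda_*|\le\eps\lambda_*$ and $\|u^2-u_*^2\|_1\le\eps$. The expected cost is
\[
O\big(n\log^c(K/\eps)\big).
\]
\item Let $d\le3$. Using sampled patches, LNBI returns $\lambda$ with $|\lambda-\lambda_*|\le\eps\lambda_*$ with probability at least $3/4$. The expected cost is
\[
O\big(M^2\nu^{d/2}(\log K)^c\,\eps^{-2}\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The bisection.} Suppose that step 4 meets its tolerance. If $\hat m\ge\kappa$, then $m(\lambda)\ge(1-\eta)\kappa$, and Corollary \ref{cor:basic}(3) gives $\lambda_*\le\lambda/(1-\eta)\le\lambda e^{L/4}$. If $\hat m<\kappa$, it gives $\lambda_*\ge\lambda/(1+\eta)\ge\lambda e^{-L/4}$. So $\lambda_*$ stays in $[a,b]$. The number $L$ starts at $\log M$ and is multiplied by $3/4$ in each step. The output satisfies $|\log(\lambda/\lambda_*)|\le tol/2$.

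\emph{Approximate densities.} For $0<\alpha\le1$, take $R=\lceil(2C_1\nu/\alpha)^{1/2}\rceil$. Divide $B$ and $\lambda$ by $4dK\kappa$, and $w$ by its square root, so that Lemma \ref{lem:newton} applies. Use it to compute each $w^p$ with entrywise error at most $\alpha\kappa/(4\sqrt\Lambda)$ in the original scaling, and truncate the result at $\sqrt\Lambda$. Glue as in \eqref{eq:glue} and square. By \eqref{eq:rms}, the resulting vector $X^\alpha$ satisfies
\begin{equation}\label{eq:X}
0<X^\alpha\le\Lambda,\qquad\|X^\alpha-\rho(\lambda)\|\le\alpha\kappa\sqrt n .
\end{equation}
The whole vector costs $O(n\log^c(K/\alpha))$. One entry needs at most $2^d$ patches, so it costs $O((\nu/\alpha)^{d/2}\log^c(K/\alpha))$.

\emph{Proof of (1).} Take $tol=\eps/(2M)$, and let $\hat m$ be the mean of $X^\eta$. There are $O(\log(K/\eps))$ steps, and the output satisfies $|\lambda-\lambda_*|\le\Lambda\,tol/2=\eps\kappa/4$. Compute $X=X^{\eps/4}$ at this $\lambda$. Corollary \ref{cor:basic}(2) and \eqref{eq:X} give $\|X-\beta u_*^2\|_1\le\eps\beta/2$. So $u=(X/\|X\|_1)^{1/2}$ has the required accuracy.

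\emph{Proof of (2).} We first estimate $m(\lambda)$ with root mean square error $\sigma\kappa$, for $0<\sigma\le1$, by multilevel Monte Carlo \cite{Giles}. Let $\alpha_j=2^{-j}$ for $0\le j\le j_1=\lceil\log_2(2/\sigma)\rceil$. For a uniform random point $i\in\Omega$, put
\[
Y_0=X_i^{\alpha_0},\qquad Y_j=X_i^{\alpha_j}-X_i^{\alpha_{j-1}}\quad(j\ge1).
\]
By \eqref{eq:X}, $\mathbb EY_j^2\le9\cdot4^{-j}\Lambda^2$ and $|\sum_j\mathbb EY_j-m(\lambda)|\le\sigma\kappa/2$. Average
\[
N_j=\lceil100M^2\sigma^{-2}2^{-7j/4}\rceil
\]
independent copies of $Y_j$, and let $\hat m$ be the sum of these averages. Its variance is at most $0.09\,\sigma^2\kappa^2\sum_j2^{-j/4}\le\frac34\sigma^2\kappa^2$. So its mean square error is at most $\sigma^2\kappa^2$. Since $d/2<7/4$, the expected cost is at most
\begin{equation}\label{eq:ml}
C\nu^{d/2}\sum_{j\le j_1}\big(1+M^2\sigma^{-2}2^{-7j/4}\big)2^{jd/2}(j+\log K)^c=O\big(M^2\nu^{d/2}(\log K)^c\sigma^{-2}\big).
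\end{equation}

Now run LNBI with $tol=\eps$, and use $\sigma^2=\eta^2\eps/(16L)$ in step 4. By Chebyshev's inequality, this step fails with probability at most $\eps/(16L)$. The values of $L$ exceed $\eps$ and form a geometric sequence with ratio $3/4$. So the total failure probability is at most $1/4$. Finally, $\sigma^{-2}\le1024(L+1/L)/\eps$, and the sum of these numbers over all steps is $O(\eps^{-1}\log M+\eps^{-2})$. Together with \eqref{eq:ml}, this proves (2).
\end{proof}

The order $\eps^{-2}$ cannot be improved by any algorithm.

\begin{theorem}\label{thm:lower}
Fix $d$, $h$ and $\kappa$. Consider all problems on cubes with $\beta=\kappa n$, $V_i\in\{0,\kappa/2\}$ and $\lambda_*\le2\kappa$, so that $M,\nu,K$ can be taken bounded. Suppose that a randomized algorithm computes $\lambda_*$ for each of them with relative error $\eps\le1/40$ and with probability at least $2/3$. Then on some input it reads, in expectation, at least $c_1\eps^{-2}$ entries of $V$, where $c_1>0$ is absolute.
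\end{theorem}

\begin{proof}
Split a cube into $k^d$ blocks of side $\ell$. Assign a bit to each block, and let $V$ equal $\kappa/2$ times that bit on the block. Let $\bar x$ be the mean of the bits, $\lambda=\kappa(1+\bar x/2)$ and $y=\sqrt{\lambda-V}$. Then $\kappa/2\le y^2\le3\kappa/2$, and $y^2$ has mean $\kappa$.

The vector $y$ solves \eqref{eq:unc} with the potential $V+\Delta_hy/y$. This potential differs from $V$ at no more than $2dn/\ell$ points, by at most $Ch^{-2}$. Corollary \ref{cor:basic}(2) gives $|m(\lambda)-\kappa|\le Ch^{-2}\ell^{-1/2}$. By part (3), $\lambda_*\to\kappa(1+\bar x/2)$ as $\ell\to\infty$, uniformly in the bits. So for large $\ell$ these problems are admissible, and the algorithm estimates $\bar x$ within $4\eps$.

We finish with the standard lower bound for estimating a mean (cf.\ \cite{CEG}). For large $k$, the algorithm distinguishes independent bits of mean $1/2$ from independent bits of mean $1/2+10\eps$, with success probability at least $3/5$ in each case. Each new bit that it reads adds $O(\eps^2)$ to the relative entropy between the two laws of its observations. By Pinsker's inequality, this entropy must exceed an absolute positive constant.
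\end{proof}

\begin{remark}\label{rem:linear}
The interaction is essential in Theorem \ref{thm:cost}(2). Let $\beta=0$ and $h=1$. If $V\equiv1$, the smallest eigenvalue exceeds $1$. If $V$ is changed to $0$ on one block of sufficiently large fixed size, it is below $1/2$. Deciding whether such a block is present requires reading a number of entries proportional to $n$.
\end{remark}

\subsection{A bound uniform in the mesh size}
Under mesh refinement for a fixed GPE, the factor $\nu^{d/2}$ grows. On cubes it can be removed, at the price of a larger power of $1/\eps$.

\begin{theorem}\label{thm:mesh}
Let $d\le3$, let $\Omega=\{1,\dots,N\}^d$ with $N+1$ a power of two, and let $0\le V\le\Lambda$ and $0<\eps<1$. Then $\lambda_*$ can be computed with relative error $\eps$, with probability at least $2/3$, at expected cost $C(M)\,\eps^{-d-4}\log^c(2/\eps)$. The constant $C(M)$ depends only on $M$.
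\end{theorem}

\begin{proof}
Rescale so that $\kappa=1$. Constants may now depend on $M=\Lambda$. Fix a small $c_0>0$. If $h>c_0\eps/2$, Theorem \ref{thm:cost}(2) suffices. Otherwise choose a power of two $\ell$ with $H=\ell h\in(c_0\eps/2,c_0\eps]$. Since $\Lambda\ge\lambda_{\min}(B)\ge4((N+1)h)^{-2}$, we have $2\ell\le N+1$ for small $c_0$.

Use the hat functions with $R=\ell$. The coarse problem has the grid $\Omega'=\Omega\cap\ell\Z^d$, the mesh size $H$ and the potential $V'_p=\ell^{-d}\sum_i\psi_i^pV_i$. Let $F'_\lambda$ be its functional multiplied by $\ell^d$. Write $\Kin$ and $\Kin'$ for the parts of $F_\lambda$ and $F'_\lambda$ that come from the Laplacians. We claim that
\begin{equation}\label{eq:coarse}
|\min F_\lambda-\min F'_\lambda|\le CH^2n\qquad(0\le\lambda\le2\Lambda).
\end{equation}
For a coarse vector $x$, put $\Pi x=\sum_px_p\psi^p$. The potential term of $F'_\lambda(x)$ equals $\sum_i(V_i-\lambda)(\Pi(x^2))_i$. The difference $\Pi(x^2)-(\Pi x)^2$ is a variance of the corner values of a cell, so
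\begin{equation}\label{eq:var}
\|\Pi(x^2)-(\Pi x)^2\|_1\le CH^2\Kin'(x).
\end{equation}
By \eqref{eq:unc} and \eqref{eq:max}, $\Kin$ and $\Kin'$ are at most $\lambda^2n$ at the respective minimizers.

First let $x$ be the coarse minimizer. By Jensen's inequality, passing from $F'_\lambda(x)$ to $F_\lambda(\Pi x)$ increases neither the kinetic nor the quartic term. With \eqref{eq:var}, this gives one half of \eqref{eq:coarse}.

Conversely, extend $w=w(\lambda)$ by odd reflection to the torus of side $2(N+1)$, and put $x_p=\ell^{-d}\sum_i\psi_i^pw_i$. This vector vanishes at the boundary nodes. Again by Jensen's inequality, the kinetic and quartic terms of $F'_\lambda(x)$ are at most those of $F_\lambda(w)$. The map $w\mapsto\Pi x$ is local and bounded, and it reproduces affine functions. Two applications of the discrete Poincar\'e inequality on cubes of side $3\ell$ therefore bound $\|\Pi x-w\|$ by $C\ell^2$ times the 2-norm of the second differences of $w$. On the torus that norm equals $h^2\|\Delta_hw\|$, and $\Delta_hw$ is bounded entrywise by \eqref{eq:unc}. Hence $\|(\Pi x)^2-w^2\|_1\le CH^2n$. With \eqref{eq:var}, this gives the other half.

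By minimality, $(\min F_\lambda-\min F_{\lambda+H})/(nH)$ lies between $m(\lambda)$ and $m(\lambda+H)\le m(\lambda)+H$. The same holds for the coarse problem, with its mass multiplied by $\ell^d/n$. So \eqref{eq:coarse} shows that the two mass functions differ by at most $CH$ on $[0,\Lambda]$.

When $V'_p$ is first needed, estimate it from $C\eps^{-2}$ independent values of $V$, drawn with probabilities $\ell^{-d}\psi_i^p$, and store the estimate. By Markov's inequality and Corollary \ref{cor:basic}(2), the resulting coarse mass function is within $\eps/4$ of $m$ on $[0,\Lambda]$ with probability at least $11/12$. Suppose that this happens. Since $m(\Lambda)\ge2$, the coarse NEPv with $\beta'=\beta/\ell^d$ has eigenvalue $\lambda'\le\Lambda$. Corollary \ref{cor:basic}(3) gives $|\lambda'/\lambda_*-1|\le\eps/4$.

The coarse problem has $1\le\kappa'\le2^d$. With the upper bound $2^d\Lambda$ in place of $\Lambda$, its parameters satisfy $M'\le C$ and $\nu',K'\le C\eps^{-2}$. Apply Theorem \ref{thm:cost}(2) to it with accuracy $\eps/2$. This takes at most $C\eps^{-d-2}\log^c(2/\eps)$ expected operations, and each new value of the potential costs $C\eps^{-2}$. The total failure probability is at most $1/12+1/4=1/3$.
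\end{proof}

\section{Conclusion}\label{sec:con}
We have shown that the unconstrained problem inside the Newton-Bisection iteration is nearsighted for every nonnegative potential, and that its worst-case range of influence is given by a $4$-capacity. The iteration can therefore be split into independent patches that share only the number $\lambda$. When $K$ is bounded, this gives work linear in $n$ for the ground state and, for $d\le3$, the optimal cost $\Theta(\eps^{-2})$ for the eigenvalue.

These results are theoretical. We have not optimized the constants or carried out numerical experiments. The proofs use the nonpositive off-diagonal entries of $B$, so they do not cover rotation or high-order discretizations. We do not know the optimal power of $1/\eps$ in Theorem \ref{thm:mesh}.

\end{document}
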